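# Flatness and Lie Algebras of Integrable Symmetries of Diffieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real analytic, strongly accessible control systems, and transformations that preserve time but may depend on it. We show that a Lie algebra of integrable symmetries of bounded order, with orbits of differential dimension $r$, splits off a trivial factor $\mathbb T^r$ near every point of a dense open set. Hence, locally and generically, a system is flat if and only if it admits such a Lie algebra that is transitive. Transitivity of the set of all integrable symmetries is not sufficient. We compute all local automorphisms of a real polynomial system with two controls that has no trivial factor, although its integrable symmetries are transitive. Those of order at most $\varpi$ form a set of dimension $\lfloor\varpi/2\rfloor+10$. This is an intermediate example of the kind asked for by Kaminski and Ollivier.

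## Introduction

A control system is flat [FLMR] when its diffiety is locally trivial, so that its trajectories correspond to arbitrary functions of time, the flat outputs. Such a diffiety is homogeneous: adding functions of time to the flat outputs moves any trajectory to any nearby one. This paper proves a converse.

The choice of symmetries matters. The linearization of a strongly accessible system is a free module, so its infinitesimal symmetries are always transitive at generic points [Ch2, KO]. Most of them have no flow. Those that do, the *integrable* symmetries, were studied by Chetverikov [Ch1] and by Tryhuk, Chrastinová and Dlouhý [TCD]. Kaminski and Ollivier [KO] proposed to use them for the local classification of diffieties, and deduced a necessary condition for flatness from their growth. They observed that sums and brackets of integrable symmetries need not be integrable. They also asked for examples lying between the diffieties with few integrable symmetries and the flat extensions.

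Our main result is th. 5.1. For an analytic, strongly accessible system, a Lie algebra of integrable symmetries of bounded order whose orbits have differential dimension $r$ yields a decomposition $\mathfrak Y\times\mathbb T^r$ near generic points. This gives a necessary and sufficient condition for generic flatness in terms of symmetries, for any number of controls (cor. 5.2).

The closest earlier results that we know concern distributions of small rank. Kruglikov [Kr] showed that a regular nonholonomic distribution of rank 2 with an infinite dimensional symmetry algebra is the Cartan distribution of a jet space, and he also treated rank 3. Doubrov and Radko [DR] described the graded nilpotent Lie algebras of infinite type. In control theory, Respondek [Re] related the symmetries of certain flat systems to their flat outputs. Clelland, Klotz and Vassiliou [CKV] obtained sufficient conditions for dynamic linearization from quotients by finite dimensional groups.

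Our theorem does not follow by removing one trivial factor at a time, because the Lie algebra need not act on what remains. We use an induction over invariant quotients, in the spirit of Guillemin's Jordan–Hölder decomposition [Gu]. It relies on two classical results, Riquier's existence theorem and Cartan's classification of primitive infinite Lie algebras.

Section 1 sets the framework. Section 2 reduces Lie algebras of bounded order to vector fields in finite dimension. Section 3 proves a relative form of the main theorem. Section 4 determines all local automorphisms of a system with two controls that answers the question of [KO]. Section 5 draws the consequences for local classification.

The criterion is structural. It gives no bound on the order of the symmetries, and so it is not a decision procedure.

## 1. Theoretical framework

### 1.1. Diffieties and the linearized system

We consider a real analytic system
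$$\dot x=f(t,x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \operatorname{rank}\partial f/\partial u=m.\tag{1.1}$$
Its diffiety $\mathfrak X$ has coordinates $t,x,u,\dot u,\dots$ and Cartan field
$$\tau=\partial_t+f\,\partial_x+\sum_j u^{(j+1)}\partial_{u^{(j)}}.$$
Morphisms preserve $t$ and $\tau$. The trivial diffiety $\mathbb T^r$ has free coordinates $y_i^{(j)}$, $1\le i\le r$, $j\ge0$. We say that $\mathfrak X$ is *flat* at a point if a neighborhood of that point is isomorphic to an open subset of $\mathbb R_t\times\mathbb T^m$.

We work on a connected open set $U$, defined by conditions on finitely many coordinates. Functions are analytic and depend on finitely many coordinates. Their field of fractions is $K$. To *shrink* $U$ is to replace it by a nonempty open subset of the same kind. This extends the scalars and changes no rank. Each proof shrinks $U$ finitely many times.

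Differentials are taken modulo $dt$. The $K$-space $\Omega$ with basis $dx,du,d\dot u,\dots$ is a finitely generated module of rank $m$ over the Euclidean ring $D=K[\tau]$. A finitely generated $D$-module is torsion if and only if it has finite dimension over $K$. It is free if and only if it is torsion-free.

Strong accessibility is equivalent to $\Omega$ being torsion-free [FLMOR; KO, §1.5], and we use it in this form. The constants of $(K,\tau)$ are then the real numbers. Systems are assumed strongly accessible, except in lemma 1.3.

### 1.2. Symmetries

A *symmetry* is an analytic vector field $\delta$ with $\delta t=0$ and $[\delta,\tau]=0$. It amounts to a $D$-linear map $\Omega\to K$, $\eta\mapsto\eta(\delta)$, with analytic values on $dx$ and $du$. We write $\delta\eta$ for the Lie derivative.

Let $\Omega_j$ be the span of $dx,\dots,dx^{(j)}$. The *order* of $\delta$ is the least $\varpi\ge0$ such that $\delta\Omega_0\subset\Omega_\varpi$. Following [KO], $\delta$ is *integrable* if all the forms $\delta^l dx_i$ lie in a single $\Omega_j$.

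**Definition 1.1.** For a set $\mathfrak g$ of symmetries, $\mathfrak g^\perp$ is the submodule of forms that vanish on $\mathfrak g$. The *rank* of $\mathfrak g$ is the rank of $\Omega/\mathfrak g^\perp$. We call $\mathfrak g$ *transitive* if $\mathfrak g^\perp=0$.

The rank is the differential dimension of the orbits. Transitivity means that $\mathfrak g$ spans all directions tangent to $t=\text{const}$ at generic points of every finite jet space of trajectories. Since $\Omega$ is torsion-free, it is equivalent to having rank $m$.

### 1.3. Factors

**Definition 1.2.** A *factor* is a submodule $\mathcal B\subset\Omega$ generated by finitely many exact forms. Its *saturation* is the preimage of the torsion of $\Omega/\mathcal B$. A factor is *saturated* if it equals its saturation.

The exterior derivative is well defined on the exterior algebra of $\Omega/\mathcal B$.

**Lemma 1.3.** *Let $\mathcal B$ be a factor.*

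i) *Let $E\subset\Omega/\mathcal B$ be a finite dimensional subspace with $dE\subset E\wedge(\Omega/\mathcal B)$. After shrinking, $E$ has a basis of exact forms.*

ii) *After shrinking, the saturation of $\mathcal B$ is a factor. Every symmetry preserving $\mathcal B$ preserves its saturation.*

iii) *Suppose that $dy_1,\dots,dy_r$ form a $D$-basis of $\Omega/\mathcal B$. After shrinking, $U$ is isomorphic to an open subset of $\mathfrak Y\times\mathbb T^r$. Here $\mathfrak Y$ is the diffiety of a system with $m-r$ controls, whose forms span $\mathcal B$.*

*Proof.* Let the forms $db_i$ generate $\mathcal B$.

i) Lift a basis of $E$ to $\Omega$. The hypothesis involves only finitely many of the forms $db_i^{(j)}$. Adding them to the lifted basis gives a Frobenius system in finitely many variables, with $t$ as a parameter.

ii) Let $\bar{\mathcal B}$ be the saturation and $T=\bar{\mathcal B}/\mathcal B$. The exterior derivative induces a $D$-linear map $T\to\Lambda^2_K(\Omega/\bar{\mathcal B})$. On the exterior square of a free module, $\tau$ raises the total order of every nonzero element by exactly one: on leading terms it is multiplication by the sum of two indeterminates. So the target is torsion-free, the map is zero, and i) applies to $T$. If $\delta$ preserves $\mathcal B$, then $T+\delta T$ is a finite dimensional submodule, hence equal to $T$.

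iii) Let $\mathcal B_j$ be the span of $db,\dots,db^{(j)}$. For large $j$ we have $\dim\mathcal B_{j+1}/\mathcal B_j=m-r$. Choose a basis $d\xi$ of such a $\mathcal B_j$, and choose $v$ among the $\dot\xi$ so that $d\xi,dv$ is a basis of $\mathcal B_{j+1}$. After shrinking, $\dot\xi$ is a function of $(t,\xi,v)$, which defines $\mathfrak Y$. The forms $d\xi,dv^{(l)},dy^{(l)}$ are a $K$-basis of $\Omega$. After shrinking again, $x$ and $u$ are functions of $t$ and finitely many of these independent coordinates. This gives the inverse morphism. ∎

## 2. Lie algebras of integrable symmetries

### 2.1. Reduction to finite dimension

**Definition 2.1.** A Lie algebra $\mathfrak g$ of symmetries is *bounded* if the forms $\delta_1\cdots\delta_l\,dx_i$, for all $l\ge 0$ and $\delta_j\in\mathfrak g$, span a finite dimensional $K$-space.

Equivalently, $\Omega$ is a union of finite dimensional invariant subspaces. So the notion does not depend on the coordinates.

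**Proposition 2.2.** *A Lie algebra of symmetries is bounded if and only if its elements are integrable and their orders are bounded.*

*Proof.* Necessity is clear. For sufficiency we combine the lattice argument of Gérard and Levelt [GL] with polarization.

For a finite dimensional subspace $E\supset\Omega_0$, put
$$E_{[j]}=E+\tau E+\dots+\tau^jE,\qquad E^\sharp=\{\eta:\tau^j\eta\in E_{[j]}\text{ for all large }j\}.$$
The $E_{[j]}$ exhaust $\Omega$, so $E^\sharp$ is a $K$-subspace by the Leibniz rule. For $i\ge1$, $\tau$ induces a bijection $\Omega_i/\Omega_{i-1}\to\Omega_{i+1}/\Omega_i$. Hence $E\subset\Omega_e$ implies $E^\sharp\subset\Omega_e$. It follows that $E^\sharp$ has finite dimension and $E^{\sharp\sharp}=E^\sharp$.

Fix an integrable $\delta$. Let $E^i$ be the span of the $\delta^ldx$ with $l\le i$, and let $E$ be the union of the $E^i$, which has finite dimension. Choose $j_0$ so that the quotients $E_{[j]}/E_{[j-1]}$, $j\ge j_0$, have dimension $m$. They are identified with one another by $\tau$.

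The images $V^i$ of $\tau^jE^i$ in this common quotient satisfy $V^{i+1}=V^i+\delta V^i$. They increase strictly until they fill it, so $V^m$ fills it. Thus $E_{[j]}=E^m_{[j]}+E_{[j-1]}$ for $j\ge j_0$. For large $j$ this gives
$$E_{[j]}=E^m_{[j]}+E_{[j_0-1]}=E^m_{[j]}.$$
In particular $\delta^{m+1}dx_i\in(E^m)^\sharp$.

Now let $G_i$ be the span of the $\delta_1\cdots\delta_l\,dx$ with $l\le i$. If the orders are at most $\varpi$, then $G_i\subset\Omega_{i\varpi}$. We have shown that $\delta^{m+1}dx_i\in G_m^\sharp$ for all $\delta\in\mathfrak g$. By polarization, the same holds for symmetrized products of $m+1$ elements. Since $\mathfrak g$ is a Lie algebra, reordering a product changes its value by an element of $G_m$. So $G_{m+1}\subset G_m^\sharp$, and $\delta G_m^\sharp\subset G_{m+1}^\sharp=G_m^\sharp$ for all $\delta\in\mathfrak g$. ∎

Let $\mathfrak g$ be bounded. A finite family $v$ of functions with independent differentials is *stable* if every $\delta v$, $\delta\in\mathfrak g$, is a function of $(t,v)$. After shrinking, any finite set of functions can be expressed through $t$ and a stable family. A *level* is a stable family $w$ such that $x$ and $u$ are functions of $(t,w)$. Every stable family can be completed to a level. A level identifies $\mathfrak g$ with a Lie algebra of fields $a(t,w)\partial_w$ on a finite dimensional open set $M$.

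**Lemma 2.3.** *Let $\mathfrak g$ be bounded. After shrinking, $\mathfrak g^\perp$ is a factor, preserved by every symmetry that normalizes $\mathfrak g$. If $\mathfrak g$ has rank $0$, it has finite dimension.*

*Proof.* Since $D$ is Noetherian, there is a level $w$ such that the span of $dw$ contains generators of $\mathfrak g^\perp$. On $M$ the algebra spans an involutive distribution. Its first integrals near a regular point generate $\mathfrak g^\perp$. Invariance follows from
$$(\delta\eta)(\delta')=\delta(\eta(\delta'))-\eta([\delta,\delta']).$$
If the rank is $0$, then $\mathfrak g$ embeds in $\operatorname{Hom}_D(\Omega/\mathfrak g^\perp,K)$. This is the solution space of a determined linear differential system over $K$, and it has finite dimension over the constants $\mathbb R$. ∎

### 2.2. The PDE system of a Lie algebra

Let $\mathcal F$ be the field of fractions of the analytic functions on $M$. The *equations* of $\mathfrak g$ are all the homogeneous linear partial differential equations over $\mathcal F$ that its elements satisfy. An equation with coefficients in a larger field that is satisfied by $\mathfrak g$ is a linear combination of these.

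Let $\mathcal M(\mathfrak g)\subset\operatorname{Hom}_{\mathbb R}(\mathfrak g,\mathcal F)$ be the module over $\mathcal F[\partial_t,\partial_w]$ generated by the components $\delta\mapsto\delta w_i$. Its relations are the equations of $\mathfrak g$.

**Lemma 2.4.** *Let $w=(v,w')$ be a level with $v$ stable, and let $\pi$ be the projection on $(t,v)$. Let $\mathfrak s$ be a Lie algebra of analytic fields $a(t,v)\partial_v$ that satisfies the equations of $\pi_*\mathfrak g$. After shrinking, there is a Lie algebra $\mathfrak h$ of symmetries with level $w$ such that $\mathfrak h$ satisfies the equations of $\mathfrak g$ and $\pi_*\mathfrak h$ has the same equations as $\mathfrak s$.*

*If $\mathfrak s=0$, then $\mathfrak g$ normalizes $\mathfrak h$ and $\mathcal M(\mathfrak h)=\mathcal M(\mathfrak g)/\mathcal M_v$, where $\mathcal M_v$ is generated by the components $\delta v$.*

In the last case we write $\mathfrak h=\mathfrak g_v$.

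*Proof.* The solutions of the equations of a Lie algebra are closed under brackets. Indeed, let $P$ be an equation of $\mathfrak g$. For $\delta\in\mathfrak g$, the expression $P([\delta,\cdot])$ is again an equation of $\mathfrak g$, so it kills any solution $\delta'$. Then $P([\cdot,\delta'])$ kills $\mathfrak g$, hence all solutions.

Every solution $a\,\partial_w$ extends to a symmetry. For this it suffices that $\sum P_ia_i=0$ whenever $\sum P_i\,dw_i=0$ with $P_i\in D$. These conditions are linear equations satisfied by $\mathfrak g$. Every solution is projectable for the same reason.

Let $\Sigma$ consist of the equations of $\mathfrak g$, together with those of $\mathfrak s$ imposed on the projection. The submodule $\mathcal M_v$ is $\mathcal M(\pi_*\mathfrak g)$ with scalars extended to $\mathcal F$. The equations of $\mathfrak s$ span a submodule $\mathcal R\subset\mathcal M_v$, and the module of $\Sigma$ is $\mathcal M(\mathfrak g)/\mathcal R$.

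Put $\Sigma$ in passive orthonomic form for an orderly ranking, and choose a point where its finitely many coefficients are analytic. Riquier's theorem [Ri] says that any values of the parametric derivatives at this point that form a convergent series determine a unique analytic solution.

We need a common domain for these solutions. Consider the Banach space of data with absolutely summable Taylor coefficients. The data whose solution is bounded by $N$ on the complex polydisc of radius $1/N$ form a closed set, by Montel's theorem. By Baire's theorem one of these sets has an interior point. By linearity, all the solutions then exist on one polydisc.

Let $\mathfrak h$ be the space of all analytic solutions on the real part of this polydisc. Any finite set of parametric derivatives can be prescribed freely, so $\mathfrak h$ satisfies no equations beyond $\Sigma$. Thus $\mathcal M(\mathfrak h)=\mathcal M(\mathfrak g)/\mathcal R$, and the assertions follow. ∎

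## 3. Transitive Lie algebras over a factor

**Definition 3.1.** A pair $(\mathfrak g,\mathcal B)$ is *admissible* if $\mathfrak g$ is a bounded Lie algebra, $\mathcal B$ is a saturated factor preserved by $\mathfrak g$, and $\mathfrak g^\perp\subset\mathcal B$.

We write $r$ for the rank of $\Omega/\mathcal B$, and $k=\{b\in K:db\in\mathcal B\}$. The field $k$ is stable under $\tau$ and $\mathfrak g$. The pair has *finite type* if, for some level $w$, the vectors $\delta w$ with $\delta\in\mathfrak g$ span a finite dimensional $k$-space.

Our aim is to show that $\Omega/\mathcal B$ has a basis of exact forms for every admissible pair.

### 3.1. Finite type

**Proposition 3.2.** *If $(\mathfrak g,\mathcal B)$ is admissible and has finite type, then after shrinking $\Omega/\mathcal B$ has a $D$-basis of exact forms.*

*Proof.* Let $\mathcal H=\operatorname{Hom}_{\mathbb R}(\mathfrak g,k)$. We identify $K\otimes_k\mathcal H$ with its image $K\mathcal H$ in $\operatorname{Hom}_{\mathbb R}(\mathfrak g,K)$. The derivation $\tau$ acts on values, and $\mathfrak g$ acts by
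$$(\delta\mu)(\delta')=\delta(\mu(\delta'))-\mu([\delta,\delta']).$$
Evaluation defines a map $\iota:\Omega\to\operatorname{Hom}_{\mathbb R}(\mathfrak g,K)$ that commutes with both actions. Its kernel is $\mathfrak g^\perp$. Finite type gives $\iota(dw_i)\in K\mathcal H$, hence $\iota\Omega\subset K\mathcal H$.

Let $W'$ be the $k$-span of the $\iota(db)$, $b\in k$. It is stable under $\tau$ and $\mathfrak g$, and $\iota^{-1}(KW')=\mathcal B$. For a $k$-subspace $W\supset W'$ of $\mathcal H$ with $\dim W/W'<\infty$, put
$$E(W)=\iota^{-1}(KW)/\mathcal B.$$
This space has finite dimension.

*If $W$ is $\mathfrak g$-invariant, then $E(W)$ satisfies the Frobenius condition.* Each $k$-linear form $\lambda$ on $\mathcal H$ that vanishes on $W$ defines a vector field $X_\lambda$ by $\eta(X_\lambda)=(1\otimes\lambda)(\iota\eta)$. These fields kill $k$, and their common annihilator is $\iota^{-1}(KW)$. Let $\iota\eta=\sum f_i\mu_i$ with $\mu_i\in W$. For $\delta\in\mathfrak g$, Cartan's formula and the invariance of $W$ give
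$$d\eta(\delta,X_\lambda)=(\delta\eta)(X_\lambda)-X_\lambda(\eta(\delta))=-\sum_iX_\lambda(f_i)\,\mu_i(\delta).$$
So the form $d\eta(\cdot,X_\lambda)$ lies in $\iota^{-1}(KW)$. Hence $d\eta(X_{\lambda'},X_\lambda)=0$ for all $\lambda,\lambda'$, as claimed.

We now construct invariant subspaces. Write each $\iota(dw_j)$ as $\sum f_i\mu_i$ with the $f_i$ independent over $k$. Let $W_0$ be spanned by $W'$ and all the $\mu_i$ that occur. Since $w$ is stable, $\delta\iota(dw_j)\in KW_0$. Thus $\sum f_i\,\delta\mu_i\in KW_0$, which forces $\delta\mu_i\in W_0$. So $W_0$ is invariant, as are the spaces $W_{j+1}=W_j+\tau W_j$.

The graded module of the filtration $E(W_j)$ of $\Omega/\mathcal B$ embeds in that of the $KW_j/KW'$. The latter is finitely generated over a polynomial ring in one variable. So, for large $j$,
$$E(W_{j+1})=E(W_j)+\tau E(W_j),\qquad \dim E(W_{j+1})/E(W_j)=r.$$
Fix such a $j$. Put $V_0=W_j$ and $V_{i+1}=\{\mu\in V_i:\tau\mu\in V_i\}$. These spaces are invariant. The map $V_i\to\mathcal H/V_i$ induced by $\tau$ is $k$-linear, so its kernel commutes with extension of scalars. Therefore the spaces $E_i=E(V_i)$ satisfy
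$$E_{i+1}=\{\eta\in E_i:\tau\eta\in E_i\},\qquad \dim E_0/E_1=r.$$
The sequence stabilizes at a finite dimensional submodule, which is zero. By lemma 1.3, each $E_i$ has a basis of exact forms after shrinking.

We finish as in static feedback linearization [JR]. The maps $E_{i+1}/E_{i+2}\to E_i/E_{i+1}$ induced by $\tau$ are injective. Start from an exact basis of the last nonzero $E_i$. Differentiate it, complete the result to an exact basis of $E_{i-1}/E_i$, and continue. This introduces $\dim E_0/E_1=r$ exact forms which, with their derivatives, span $E_0$. They generate the module $\Omega/\mathcal B$ of rank $r$, so they form a basis. ∎

The next lemma detects finite type. Since $\mathcal B$ is invariant, it is generated by the differentials of a stable family $b$.

**Lemma 3.3.** *Let $w=(b,y,w')$ be a level with $(b,y)$ stable, where $y$ may be empty. Let $k_0\subset\mathcal F$ be the field of functions independent of $y$ and $w'$. Suppose that the vectors $\delta y$ span a finite dimensional $k_0$-space and that $\mathfrak g_{(b,y)}$ has rank $0$. Then $(\mathfrak g,\mathcal B)$ has finite type.*

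*Proof.* By lemmas 2.3 and 2.4, $\mathcal M(\mathfrak g)/\mathcal M_{(b,y)}$ has finite dimension over $\mathcal F$. Let $\partial'$ denote the partial derivatives in $y$ and $w'$. By hypothesis, $\mathcal M_{(b,y)}$ lies in $\mathcal F\cdot\operatorname{Hom}_{\mathbb R}(\mathfrak g,k_0)$. Every element of that space generates a finite dimensional $\mathcal F[\partial']$-module.

Let $\mathcal V$ be the $\mathcal F[\partial']$-module generated by the components $\delta w_i$. It is Noetherian, so $\mathcal V\cap\mathcal M_{(b,y)}$ is finitely generated and hence finite dimensional. Thus $\mathcal V$ has finite dimension.

We conclude by the Wronskian criterion. For more than $\dim\mathcal V$ elements $\delta$, the sequences $(\partial'^\alpha\delta w)_\alpha$ are dependent over $\mathcal F$. Differentiating a minimal relation in which one coefficient equals $1$ shows that all its coefficients lie in $k_0\subset k$. ∎

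### 3.2. Families of primitive Lie algebras

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. By a *Cartan algebra* $\mathfrak S$ we mean one of the following algebras of formal vector fields on $\mathbb K^\nu$, viewed as a real Lie algebra:

- $\mathsf W_\nu$, all fields, $\nu\ge1$;
- $\mathsf S_\nu$, divergence-free fields, $\nu\ge3$;
- $\mathsf H_\nu$, Hamiltonian fields, $\nu$ even;
- $\mathsf K_\nu$, contact fields, $\nu\ge3$ odd.

Let $\hat{\mathfrak S}$ be $\mathfrak S$ with the $\mathbb K$-multiples of the Euler field added in the second and third cases. A transitive algebra of formal fields is *primitive* if its isotropy subalgebra is maximal. We use the following known results.

**Theorem 3.4** ([Ca, GQS, MT, Sh] for i); [Gu, Mo1] for ii)).

i) *A closed, transitive, primitive, infinite dimensional real Lie algebra of formal vector fields lies, in suitable formal coordinates, between some $\mathfrak S$ and $\hat{\mathfrak S}$.*

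ii) *Each $\mathfrak S$ is topologically simple. The continuous endomorphisms of its adjoint module are the scalars $\mathbb K$. Its continuous derivations are the $\operatorname{ad}A$ with $A\in\hat{\mathfrak S}$.*

We need an analytic version with parameters. Results of this kind go back to Cartan [Ca], and were developed by Morimoto [Mo2] and Kiso [Ki]. We prove the form that we use. In this subsection $t$ is one of the parameters $b$, and differentials include $dt$.

**Proposition 3.5.** *Let $\mathfrak g$ be a Lie algebra of analytic fields $a(b,y)\partial_y$ on a connected open set, generically transitive on the fibers $b=\mathrm{const}$. Suppose that:*

a) *the vectors $\delta y$ span an infinite dimensional space over the functions independent of $y$;*

b) *on no open subset does $\mathfrak g$ preserve an analytic involutive distribution strictly between $0$ and the tangent distribution of the fibers.*

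*Then on some open subset there are fiber coordinates $y\in\mathbb K^\nu$ and a Cartan algebra whose polynomial fields, taken independent of $b$, satisfy the equations of $\mathfrak g$.*

*Proof.* **Step 1. The fibers are primitive.** For a point $o$, let $L_o$ be the closure of the Taylor series at $o$ of the elements of $\mathfrak g$ restricted to the fiber. Shrink so that $L_o$ is transitive and its space $J_o$ of $1$-jets has constant dimension.

Subalgebras of $L_o$ containing the isotropy correspond to subspaces $E$ such that $[X,X'](o)\in E$ whenever $X(o),X'(o)\in E$. This is a semialgebraic condition on $(J_o,E)$. By semialgebraic choice and stratification, the spaces $J$ that admit a nontrivial $E$ form finitely many semialgebraic analytic manifolds, on each of which $E$ can be chosen analytically. Their preimages under $o\mapsto J_o$ are semianalytic.

If one of these preimages had an interior point, we would get an analytic family $E(b)$ along a section $y=y_0$. Transport it by $\exp(s_1\delta_1)\cdots\exp(s_d\delta_d)$, where the $\delta_i\in\mathfrak g$ form a frame of the fibers. This gives an analytic distribution. On each fiber its Taylor series is the invariant involutive distribution attached to the subalgebra, which contradicts b). So the preimages are nowhere dense, and after shrinking every $L_o$ is primitive.

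By a) and the Wronskian criterion, the matrix $(\partial_y^\alpha\delta y)$ has nonzero minors of every size. Hence $L_o$ is infinite dimensional for $o$ in a residual set.

We may replace $\mathfrak g$ by $[\mathfrak g,\mathfrak g]$, since this only adds equations. By th. 3.4, $L_o$ is then a Cartan algebra on a residual set. Shrink so that the linear isotropy algebra and its commutant have constant dimensions. These dimensions determine $\mathbb K$, which is the commutant, and $\mathfrak S$. Identities that hold formally on the fibers at these residual points hold everywhere. In particular, if $\mathbb K=\mathbb C$, the commutant gives an analytic family of complex structures on the fibers, for which $\mathfrak g$ is holomorphic.

**Step 2. Removal of superfluous parameters.** Choose a $\mathbb K$-frame $\delta_1,\dots,\delta_\nu\in\mathfrak g$. Write each $\delta\in\mathfrak g$ as $\sum c_i^\delta\delta_i$, and call the functions $c_i^\delta$ the *coefficients*. Expanding $[\delta',\delta]$ shows that $\delta'c_i^\delta$ is a polynomial in the coefficients.

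The linear isotropy algebra is spanned by the endomorphisms $\sum_i d_yc_i^\delta\otimes\delta_i$. It kills no nonzero vector, so we may take the fiber coordinates $y\in\mathbb K^\nu$ among the coefficients. Then the $y$-derivatives of the coefficients are rational in the coefficients. Consequently the span of their differentials in $b$ is stable under differentiation in $y$, and is independent of $y$ after shrinking.

Choose a basis $db'$ of this span, with each $b'_j$ of the form $c(b,y_0)$. Now $db',dy$ is a basis of the $\mathbb K$-span of the differentials of the coefficients. So every coefficient and every $\delta y$ is locally a $\mathbb K$-analytic function of $(b',y)$. In the complex case this follows by complexifying the real coordinates.

**Step 3. Normalization of the fibers.** In type $\mathsf K_\nu$, the invariant contact hyperplane is spanned by the images of commutators in the linear isotropy algebra. So it is rational in the coefficients.

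In types $\mathsf S_\nu$ and $\mathsf H_\nu$, the $\nu$-forms or $2$-forms fixed by the linear isotropy form a line. It has a generator $\omega_0$ that is rational in the coefficients, and $\delta_i\omega_0=h_i\omega_0$ for some $h_i$ of the same kind. The system $\delta_ih=-h_i$ is compatible, because it has formal solutions at the residual points. Its solution with $h(b',y_0)=0$ gives a closed invariant form $e^h\omega_0$ on the fibers.

All these structures are $\mathbb K$-analytic in $(b',y)$. Apply Darboux's theorem, or straighten the volume form, with parameters $b'$. This gives fiber coordinates in which every element of $\mathfrak g$ belongs to $\mathfrak S$ for each value of $b'$. We center $(b',y)$ at a point $o$.

**Step 4. The formal closure.** Let $\hat{\mathfrak g}$ be the closure of $\mathfrak g$ in $\mathfrak S\hat\otimes_{\mathbb K}\mathbb K[[b'_1,\dots,b'_p]]$. By linear compactness, its constant terms fill $\mathfrak S$. The linear terms of its elements with zero constant term form a closed $\mathfrak S$-submodule $N\subset\mathfrak S^p$.

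Suppose that $N\ne\mathfrak S^p$. By simplicity and linear compactness, $N$ has a complement that is a sum of some of the $p$ factors. Th. 3.4 ii) then gives $\lambda\in\mathbb K^p\setminus\{0\}$ with $\sum\lambda_jn_j=0$ on $N$. Put $\partial_\lambda=\sum\lambda_j\partial_{b'_j}$. The map
$$\delta|_{b'=0}\longmapsto\partial_\lambda\delta|_{b'=0}$$
is a well defined continuous derivation of $\mathfrak S$, say $\operatorname{ad}A$. So $\partial_\lambda-A$ commutes with $\mathfrak g$ along $b'=0$, and it therefore kills all the coefficients at $o$. This contradicts step 2.

Hence $N=\mathfrak S^p$. As $[\mathfrak S,\mathfrak S]$ is dense in $\mathfrak S$, brackets give all leading terms of higher degree. Thus $\hat{\mathfrak g}=\mathfrak S\hat\otimes\mathbb K[[b']]$. Each polynomial field of $\mathfrak S$ is therefore a formal limit at $o$ of elements of $\mathfrak g$. After clearing denominators, it satisfies each equation of $\mathfrak g$ to infinite order at $o$, hence identically. ∎

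### 3.3. Diffieties with a Cartan algebra of symmetries

In this subsection we assume the following.

**(C)** The pair $(\mathfrak g,\mathcal B)$ is admissible and $\mathfrak g^\perp=\mathcal B$. The family $(b,y)$ is stable, $db$ generates $\mathcal B$, and $y$ takes values in $\mathbb K^\nu$. The real components of $dy$ are $K$-independent in $\Omega/\mathcal B$ and generate a submodule of rank $r$. The polynomial fields of $\mathfrak S$ satisfy the equations of the projection of $\mathfrak g$ on $(t,b,y)$.

Put $e=[\mathbb K:\mathbb R]$, so that $r\le e\nu$. Let $\mathfrak s$ be a $\mathbb K$-subalgebra of polynomial fields of $\mathfrak S$. Let $\rho(\mathfrak s)$ be the rank, over $D\otimes\mathbb K$, of the module generated by the maps $s\mapsto s(y_i)$ from $\mathfrak s$ to $K\otimes\mathbb K$.

Lemma 2.4 associates with $\mathfrak s$ a bounded Lie algebra $\mathfrak h$ that kills $b$ and has rank at least $e\rho(\mathfrak s)$. For $\mathbb K=\mathbb C$, the factor $2$ arises because a relation between the components and their conjugates splits when $s$ is replaced by $is$. So $e\rho(\mathfrak s)\le r$. In case of equality, $\mathfrak h^\perp/\mathcal B$ is torsion, and hence $\mathfrak h^\perp=\mathcal B$.

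Since $dy_1$ is not a torsion element, $\dot y_1\ne0$. Therefore no nonzero operator in $\tau$ kills $g(y_1)$ for all polynomials $g$.

**Lemma 3.6.** *Assume (C) and $\nu\ge2$. After shrinking, there is an admissible pair $(\mathfrak h,\mathcal B)$ such that $\mathfrak h$ preserves a saturated factor strictly between $\mathcal B$ and $\Omega$.*

*Proof.* Let $\mathfrak s$ consist of the polynomial fields of $\mathfrak S$ whose $y_1$-component depends on $y_1$ alone. We claim that $r=e\rho(\mathfrak s)\ge2e$.

In types $\mathsf W_\nu$ and $\mathsf S_\nu$, the algebra $\mathfrak s$ contains
$$g(y_1)\partial_{y_i}\quad(i\ge2),\qquad g(y_1)\partial_{y_1}-g'(y_1)y_2\partial_{y_2}.$$
In type $\mathsf H_\nu$ it contains the fields with Hamiltonians $g(y_1)$ and $g(y_1)y_i$, $i\ge2$. In each case these $\nu$ families have a triangular matrix of components, with diagonal entries $\pm g(y_1)$ or $\pm g'(y_1)$. So $\rho(\mathfrak s)=\nu$.

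In type $\mathsf K_\nu$, use the contact form $dz-\sum p_i\,dq_i$ with $y_1=q_1$. The field with generating function $h$ has components
$$s(q_i)=-h_{p_i},\qquad s(p_i)=h_{q_i}+p_ih_z,\qquad s(z)=h-\sum p_ih_{p_i}.$$
It belongs to $\mathfrak s$ when $h=g_1(y_1)+\sum_{i\ge2}g_i(y_1)y_i$. On this family, the $\nu$ quantities $h$ and $\partial h/\partial y_i$, $i\ge2$, satisfy no differential relation. Put $\lambda=\dot z-\sum p_i\dot q_i$. Then
$$\tau h=\sum\dot q_i\,s(p_i)-\sum\dot p_i\,s(q_i)+\lambda h_z.$$
If $\lambda\ne0$, all $\nu$ quantities lie in the module generated by the components, so $\rho(\mathfrak s)=\nu$. If $\lambda=0$, the relation $d\lambda=0$ gives $r\le e(\nu-1)$. Restricting to functions $h$ independent of $z$ gives $\rho(\mathfrak s)\ge\nu-1\ge2$. This proves the claim.

So $\mathfrak h^\perp=\mathcal B$. For $\delta\in\mathfrak h$, the function $\delta y_1$ depends on $y_1$ alone. Hence $\mathfrak h$ preserves the factor generated by $\mathcal B$ and the real components of $dy_1$. Its rank modulo $\mathcal B$ lies between $1$ and $e<r$, and its saturation is the required factor. ∎

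**Lemma 3.7.** *Assume (C) and $\nu=1$. After shrinking, the real components of $dy$ form a $D$-basis of $\Omega/\mathcal B$.*

*Proof.* Take for $\mathfrak s$ all polynomial fields. Then $r=e$ and $\mathfrak h^\perp=\mathcal B$, and each $\delta\in\mathfrak h$ satisfies $\delta y=g(y)$ with $g$ a $\mathbb K$-analytic function.

We work in $\bar\Omega=(\Omega/\mathcal B)\otimes\mathbb K$. Put $\theta_1=dy/\dot y$, and also $\theta_2=\bar\theta_1$ if $\mathbb K=\mathbb C$. These forms are $\mathfrak h$-invariant and satisfy
$$d\theta_i=\theta_i\wedge\dot\theta_i.$$
They freely generate a submodule $\Omega'$ of finite codimension. Suppose that $\Omega'\ne\bar\Omega$, and lift a basis of the quotient to a column $\eta$. Then
$$\dot\eta=A\eta+P\theta,\tag{3.1}$$
where $A$ is a matrix of functions and $P$ a matrix of operators. Dividing $P$ on the left by $\tau-A$ and modifying $\eta$ accordingly, we may assume that $P$ is a matrix of functions.

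The columns of the matrices $(\tau-A)^jP$, $j\ge0$, span the whole column space. Otherwise, the forms $\alpha\eta$, with $\alpha$ a row annihilating all these columns, would make up a nonzero finite dimensional submodule.

For $\delta\in\mathfrak h$, write $\delta\eta=C\eta+Q\theta$ with $Q$ a matrix of operators. Applying $\delta$ to (3.1) gives
$$(\tau-A)\circ Q=\delta P-CP,\qquad \delta A=\dot C+CA-AC.$$
Comparing orders gives $Q=0$ and $\delta P=CP$. It follows that every column $p$ of every $(\tau-A)^jP$ satisfies $\delta p=Cp$. If $G$ is an invertible matrix of such columns, then $G^{-1}\eta$ is invariant. We may thus assume that $\eta$ is invariant. Then $A$ and $P$ are invariant, so their differentials lie in $\mathcal B$. The exterior derivative of (3.1) is therefore
$$(\tau-A)\,d\eta=P\,d\theta.$$

Write $d\eta=\alpha_0+\alpha_1+\alpha_2$ according to the number of factors $\eta$. If $\alpha_1\neq0$ and $\theta^{(j)}$ is the highest derivative occurring in it, the terms in $\theta^{(j+1)}\wedge\eta$ on the left cannot cancel. So $\alpha_1=0$, and $(\tau-A)\alpha_0=P\,d\theta$. Since $\tau$ raises the total order in $\Lambda^2\Omega'$, the entries of $\alpha_0$ are multiples of $\theta_1\wedge\theta_2$, or zero if $e=1$. The left side then contains no term $\theta_i\wedge\dot\theta_i$. Thus $P=0$, a contradiction. ∎

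### 3.4. The relative theorem

**Theorem 3.8.** *For every admissible pair $(\mathfrak g,\mathcal B)$, the module $\Omega/\mathcal B$ has a $D$-basis of exact forms after shrinking.*

*Proof.* We use induction on $r$, for all systems at once. The case $r=0$ is trivial.

Suppose first that, on some open subset, an admissible pair $(\mathfrak h,\mathcal B)$ preserves a saturated factor $\mathcal C$ with $\mathcal B\subsetneq\mathcal C\subsetneq\Omega$. Both $\Omega/\mathcal C$ and $\mathcal C/\mathcal B$ have rank less than $r$. The induction hypothesis for $(\mathfrak h,\mathcal C)$ and lemma 1.3 give a local product $\mathfrak Y\times\mathbb T^{r'}$, where the forms of $\mathfrak Y$ span $\mathcal C$. The system $\mathfrak Y$ is strongly accessible, because $\mathcal C$ is torsion-free. The projection of $\mathfrak h$ on $\mathfrak Y$ is bounded and forms an admissible pair with $\mathcal B$. By induction, $\mathcal C/\mathcal B$ also has an exact basis. The two bases together give the result.

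We may therefore assume that no such $\mathcal C$ exists. By prop. 3.2, we may also assume that no admissible pair with factor $\mathcal B$ has finite type on any open subset.

Let $b$ be a stable family whose differentials generate $\mathcal B$. By lemma 3.3 with $y$ empty, $\mathfrak g_b$ has positive rank. The saturation of $\mathfrak g_b^\perp$ is a $\mathfrak g$-invariant factor that contains $\mathcal B$ and differs from $\Omega$. So it equals $\mathcal B$. Replacing $\mathfrak g$ by $\mathfrak g_b$, we get $\mathfrak g^\perp=\mathcal B$.

Enlarge $b$ so that $(t,b)$ is a complete system of first integrals of $\mathfrak g$ on a level. The algebra is then generically transitive on the fibers of $(t,b)$. Among all open subsets of this level, and all nonempty families $y$ on them with $(b,y)$ stable, choose $y$ of minimal size.

The saturation of $\mathcal B+D\,dy$ is invariant and larger than $\mathcal B$, so it is $\Omega$. Hence $\mathfrak g_{(b,y)}$ has rank $0$. By lemma 3.3, the projection of $\mathfrak g$ on $(t,b,y)$ satisfies hypothesis a) of prop. 3.5. It satisfies b) by the minimality of $y$. Thus (C) holds after a change of fiber coordinates. Lemma 3.6 excludes $\nu\ge2$, and lemma 3.7 concludes the proof. ∎

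## 4. An example with two controls

### 4.1. The system

In this section $x=(x_1,x_2)^T$. Put
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Q(x)=x_1^2+x_2^2+x_1\dot x_2-x_2\dot x_1,\qquad Q_a(x)=Q(x^{(a)}).$$
Let $\mathfrak E$ be the diffiety of the system
$$\dot z_1=Q_1(x),\qquad \dot z_2=Q_2(x),\tag{4.1}$$
with states $x,\dot x,\ddot x,z_1,z_2$ and controls $x^{(3)}$.

Modulo total derivatives, $Q_a(x)$ equals $x^TH_ax$, where $H_a=(-\tau^2)^a(1+J\tau)$ is self-adjoint. Let $\Gamma\subset GL_2(\mathbb R[\tau])$ be generated by the rotations and the involution
$$\sigma=\begin{pmatrix}-1&-2\tau\\0&1\end{pmatrix}.$$
A direct multiplication gives $g^*H_ag=H_a$ for these generators. So, for $\lambda>0$, $g\in\Gamma$ and $\beta(t)$ in the six dimensional kernel of $H_1$, the difference $Q_a(\lambda gx+\beta)-\lambda^2Q_a(x)$ is a total derivative $\tau P_a$. The maps
$$x\mapsto\lambda gx+\beta(t),\qquad z_a\mapsto\lambda^2z_a+P_a,\tag{4.2}$$
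with arbitrary additive constants in the $P_a$, form a group $G$ of automorphisms of $\mathfrak E$.

We will use formal pseudodifferential operators. Let $\ell:\Omega\to K((\tau^{-1}))^2$ be the $D$-linear map that sends $dx_1,dx_2$ to the two unit rows and $dz_a$ to $\tau^{-1}\ell(dQ_a)$. Give weight $j$ to $x^{(j)}$ and weight $a$ to $z_a$. The *weight* of a function $F$ with $dF\ne0$ is the largest weight of a coordinate on which it depends.

**Lemma 4.1.** *If $F$ has weight $\kappa$, then $\ell(dF)$ has order exactly $\kappa$. The system (4.1) is strongly accessible.*

*Proof.* The leading term of $\ell(dz_a)$ is $(-x_2^{(a)},x_1^{(a)})\tau^a$. So the first assertion is clear unless $\kappa\in\{1,2\}$. In that case, the coefficient of $\tau^\kappa$ is obtained by applying to $F$ the two fields
$$\partial_{x_1^{(\kappa)}}-x_2^{(\kappa)}\partial_{z_\kappa},\qquad \partial_{x_2^{(\kappa)}}+x_1^{(\kappa)}\partial_{z_\kappa}.$$
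Their bracket is $2\partial_{z_\kappa}$, so they cannot both kill $F$.

The torsion of $\Omega$ lies in $\ker\ell$. By lemma 1.3 ii) it is locally generated by exact forms, so it is zero. ∎

### 4.2. All local morphisms

**Theorem 4.2.** *Let $\phi$ be an analytic morphism from a connected open subset of $\mathfrak E$ to $\mathfrak E$. Either its components depend on $t$ alone, or it is the restriction of an element of $G$.*

The proof lowers the weight of $\phi$ step by step, as in the factorization of paraunitary polynomial matrices [Va]. The constraint on the leading terms refines the ruled manifold condition of Sluis and Rouchon (see [KO, §3.1]).

*Proof.* Put $X=\phi^*x$ and $Z_a=\phi^*z_a$, so that $\dot Z_a=Q_a(X)$. If $dX=0$, the forms $dZ_a$ are torsion and hence zero. Otherwise, let $\kappa\ge0$ be the weight of $X$, and write the $2\times2$ matrix $\ell(dX)$ as
$$v=v_0\tau^\kappa+v_1\tau^{\kappa-1}+\cdots,\qquad v_0\neq0.$$

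**The second variation.** Let $\mathcal S=\operatorname{Sym}^2_K\Omega\oplus K\zeta_1\oplus K\zeta_2$, with $\tau\zeta_a=2Q_a(dx)$. For a function $F$, put
$$d^2F=F''+\sum_bF_{z_b}\zeta_b,$$
where $F''$ is its Hessian in the coordinates other than $t$. This is the second derivative of $F$ in $\varepsilon$ along $x+\varepsilon\,dx$, $z+\varepsilon\,dz+\varepsilon^2\zeta/2$. So $d^2$ commutes with $\tau$.

Applying $d^2$ to $\dot Z_a=Q_a(X)$ and integrating by parts gives
$$Q_a(dX)+(H_aX)^Td^2X=\tau\Big(T_a+\tfrac12\sum_bc_{ab}\zeta_b\Big)$$
for some $T_a\in\operatorname{Sym}^2\Omega$ and $c_{ab}\in K$. The coefficient of $\zeta_b$ yields
$$\dot c_{ab}=2(H_aX)^TX_{z_b}.\tag{4.3}$$

To the component in $\operatorname{Sym}^2\Omega$, apply the map $\alpha\alpha'\mapsto\frac12\big(\ell(\alpha)^*\ell(\alpha')+\ell(\alpha')^*\ell(\alpha)\big)$. This map kills total derivatives, and we get
$$v^*H_av=H_1[c_{a1}]+H_2[c_{a2}]+R_a,\qquad \operatorname{ord}R_a\le2\kappa.\tag{4.4}$$
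Here $R_a$ comes from $X''$, and
$$H_b[c]=(-\tau)^b\big(c+\tfrac12J(c\tau+\tau c)\big)\tau^b.$$
This operator has leading term $(-1)^bcJ\tau^{2b+1}$, and it equals $cH_b$ when $c$ is constant.

Since $\tau^av=v_0\tau^{\kappa+a}+(v_1+a\dot v_0)\tau^{\kappa+a-1}+\cdots$, we have
$$(-1)^{\kappa+a}v^*H_av=(\det v_0)J\,\tau^{2\kappa+2a+1}+C_a\tau^{2\kappa+2a}+\cdots,$$
where the symmetric part of $C_a$ is
$$S_a=\operatorname{sym}\big(v_0^Tv_0+2v_0^TJv_1+(2a+1)v_0^TJ\dot v_0\big).\tag{4.5}$$

**Lowering the weight.** Suppose that $\kappa\ge1$. For $a=2$, the right side of (4.4) has order less than $2\kappa+4$. So $\det v_0=0$ and $S_2=0$. For $a=1$ and $\kappa\ge2$, the same comparison gives $S_1=0$. For $a=1$ and $\kappa=1$, the terms of order $5$ give $c_{12}=0$. The right side then has order at most $3$, and again $S_1=0$.

Thus $\operatorname{sym}(v_0^TJ\dot v_0)=0$. Write $v_0=e\,\xi^T$ with nonzero columns $e$ and $\xi$. The last equation becomes $e^TJ\dot e=0$, so $e$ has a constant real direction. Composing $\phi$ with a rotation, we may assume that $e=e_1=(1,0)^T$.

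Let $\eta^T$ be the second row of $v_1$. Then $S_1=\operatorname{sym}(\xi(\xi+2\eta)^T)=0$, so $\xi+2\eta=0$. This says that $\sigma v$ has order less than $\kappa$. By lemma 4.1, composing $\phi$ with an element of $G$ lowers its weight. We may therefore assume that $\kappa=0$.

**Weight zero.** Now $X=X(t,x)$ and $v=v_0$. By (4.3), the $c_{ab}$ are constants. The terms of order $5$ in (4.4) for $a=1$ give $c_{12}=0$. The terms of orders $2a+1$ and $2a$, for $a=1,2$, then give
$$\det v_0=c_{11}=c_{22}=:c,\qquad S_1=S_2=cI.$$
By (4.5), $v_0^Tv_0=cI$ and $\operatorname{sym}(v_0^TJ\dot v_0)=0$. Since $v_0$ is real and nonzero, $c>0$, and locally $v_0=\sqrt c\,\exp(\theta J)$. Then $v_0^TJ\dot v_0=-c\dot\theta I$, so $\theta$ is constant.

After a further composition, $X=x+\beta(t)$. Subtracting $\dot z_1=Q_1(x)$ from $\dot Z_1=Q_1(X)$ shows that $(H_1\beta)^Tdx=\tau\,dF$ for some function $F$. Then $\ell(dF)$ has negative order, and lemma 4.1 forces $H_1\beta=0$. Finally, $X$ determines the $Z_a$ up to constants. So $\phi$ is the restriction of an element of $G$. ∎

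### 4.3. The integrable symmetries

**Theorem 4.3.** *On any connected open subset of $\mathfrak E$, the integrable symmetries are exactly the symmetries with*
$$\delta x=(\lambda+c\,gJg^{-1})x+\beta(t),\qquad \lambda,c\in\mathbb R,\quad g\in\Gamma,\quad H_1\beta=0.$$
*Those of order at most $\varpi$ form a semialgebraic set of dimension $\lfloor\varpi/2\rfloor+10$ in a finite dimensional vector space. The set of all integrable symmetries is transitive.*

*Proof.* The listed symmetries are conjugate under $G$ to symmetries of order $0$, so they are integrable. Each $\delta x$ determines $\delta$ up to two additive constants in $\delta z_1$ and $\delta z_2$.

Conversely, an integrable $\delta$ has an analytic local flow on a level. Applying th. 4.2 to the flow and differentiating gives
$$\delta x=(\lambda+A)x+\beta,\qquad A\in M_2(\mathbb R[\tau]),\quad A^*H_0+H_0A=0,\quad H_1\beta=0.$$
If $A\neq0$, the order of $\delta$ is $d=\deg A$. By integrability the powers of $A$ have bounded degree, so its trace and determinant are constant. The trace is also an odd polynomial in $\tau$, hence zero.

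Suppose that $d\ge1$. The leading coefficient of $A$ is nilpotent. After conjugation by a rotation,
$$A=\begin{pmatrix}p&q\\ s&-p\end{pmatrix},\qquad \deg q=d>\deg p,\ \deg s.$$
Since $H_0A$ is skew-adjoint, $(q-\tau p)^*=\tau p-s$. In degree $d$ this reads $(-1)^d(q_d-p_{d-1})=p_{d-1}$. So $d$ is even and $q_d=2p_{d-1}$. As $p^2+qs$ is constant, $\deg s=d-2$ and $s_{d-2}=-p_{d-1}/2$. Therefore
$$\sigma A\sigma=\begin{pmatrix}p+2\tau s&4\tau p+4\tau^2s-q\\-s&-p-2\tau s\end{pmatrix}$$
has degree less than $d$. Its degree is even by the same argument, so it is at most $d-2$. A constant $A$ is a multiple of $J$. By induction,
$$A=c\,gJg^{-1},\qquad g=R_1\sigma R_2\sigma\cdots R_l\sigma,\qquad 2l\le d,$$
with rotations $R_i$. Counting the $l$ angles, the numbers $c$ and $\lambda$, the six parameters of $\beta$ and the two constants gives the upper bound for the dimension.

The leading coefficient of $\sigma$ is $-2e_1e_2^T$. So, if $R_2,\dots,R_l\ne\pm I$, the matrix $gJg^{-1}$ has degree $2l$, and its leading coefficient has image $\mathbb R\,R_1e_1$. Thus $A$ determines $R_1$ up to sign, and then the other $R_i$ recursively. This gives the lower bound.

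Finally, suppose that the integrable symmetries have a nonzero annihilator. Since $\Omega$ is torsion-free and $\Omega/D\,dx$ is torsion, the annihilator contains a form $P\,dx$, where $P=P_j\tau^j+\cdots$ is a row of operators with $P_j\ne0$. Then $P(gJg^{-1}x)=0$ for all the $g$ above. For large $l$, the derivative $x^{(j+2l)}$ does not occur in the coefficients of $P$. Its coefficient in this identity gives $P_jR_1e_1=0$ for every rotation $R_1$, a contradiction. ∎

## 5. Local classification of diffieties

### 5.1. Trivial factors

**Theorem 5.1.** *Let $\mathfrak X$ be the diffiety of a real analytic, strongly accessible system (1.1). Let $\mathfrak g$ be a Lie algebra of integrable symmetries of bounded order on a connected open set $U$, and let $r$ be its rank. Then every point of a dense open subset of $U$ has a neighborhood isomorphic to an open subset of*
$$\mathfrak Y\times\mathbb T^r,$$
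*where $\mathfrak Y$ is a strongly accessible system with $m-r$ controls. Moreover, $\mathfrak g$ projects onto a finite dimensional Lie algebra of symmetries of $\mathfrak Y$.*

*Conversely, every connected open subset of $\mathfrak X$ isomorphic to an open subset of such a product carries a Lie algebra of integrable symmetries of bounded order and rank $r$.*

*Proof.* By prop. 2.2, $\mathfrak g$ is bounded. Start from any nonempty open subset of $U$. After shrinking, the saturation $\mathcal B$ of $\mathfrak g^\perp$ is an invariant factor, by lemmas 1.3 and 2.3. So $(\mathfrak g,\mathcal B)$ is admissible. Th. 3.8 and lemma 1.3 iii) give the product on a smaller open set. As the initial set was arbitrary, the sets obtained have a dense union. The projection of $\mathfrak g$ on $\mathfrak Y$ has rank $0$, so it has finite dimension by lemma 2.3.

Conversely, consider the symmetries that fix $\mathfrak Y$ and satisfy $\delta y_i=\psi_i(t)$, with polynomials $\psi_i$. They form a bounded abelian Lie algebra of rank $r$, and boundedness does not depend on the coordinates. ∎

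### 5.2. Flat diffieties

**Corollary 5.2.** *A real analytic, strongly accessible system is flat on a dense open set if and only if every point of a dense open set has a neighborhood carrying a transitive Lie algebra of integrable symmetries of bounded order.*

*Proof.* Take $r=m$ in th. 5.1. A strongly accessible system with no control has $\Omega=0$, so it is the time diffiety $\mathbb R_t$. ∎

The symmetries of order $0$, which come from fields $a(t,x)\partial_x$ on the state space, always form a bounded Lie algebra. Lemma 2.3 and th. 5.1 therefore give a statement in classical terms.

**Corollary 5.3.** *Suppose that the state space symmetries of a real analytic, strongly accessible system on a connected open set $U$ have no local differential invariants other than functions of $t$. Then the system is flat on a dense open subset of $U$.*

### 5.3. Intermediate diffieties

**Corollary 5.4.** *The integrable symmetries of the real diffiety $\mathfrak E$ are transitive and span an infinite dimensional space. Nevertheless, no nonempty open subset of $\mathfrak E$ is isomorphic to an open subset of a product $\mathfrak Y\times\mathbb T^1$. In particular, $\mathfrak E$ is nowhere flat.*

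*Proof.* The first assertion is contained in th. 4.3. A trivial factor would give an infinite dimensional space of integrable symmetries of bounded order, which the same theorem excludes. ∎

So $\mathfrak E$ lies in the gap described in [KO]. Its integrable symmetries of each order depend on finitely many constants, and the number of these constants grows linearly with the order.

## Conclusion

For analytic, strongly accessible systems near generic points, trivial factors correspond to Lie algebras of integrable symmetries of bounded order, and flatness is homogeneity under such an algebra. The system (4.1) shows that homogeneity under the whole pseudogroup generated by integrable symmetries is strictly weaker.

In this example the integrable symmetries have unbounded order and do not form a Lie algebra. We do not know whether one of these two hypotheses alone can be removed from cor. 5.2. The example also depends on the real field, since its analysis rotates an arbitrary direction to $e_1$. We do not know whether intermediate complex analytic diffieties exist.
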